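# A short convergence proof for the modified Newton-DSS method

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-DSS method solves nonlinear systems whose Jacobian matrices have symmetric positive definite real and imaginary parts. Xie, Lin and Wu gave a local convergence theorem for it, with an explicit radius and rate, assuming a Lipschitz condition at the solution and an inner iteration matrix of norm less than one there. We give a short proof, based on a formula for that matrix. The proof keeps their constants and removes both their lower bound on the number of inner steps and one of their two restrictions on the radius. We also prove their semilocal theorem by a single induction, provided that the Lipschitz condition holds on the whole Kantorovich ball. An example shows that the semilocal statement can fail without this proviso.

**Keywords** Complex nonlinear system · Double-step scale splitting · Modified Newton method · Local convergence · Semilocal convergence

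## 1 Introduction

Let $\mathbb D\subset\mathbb C^n$ be open and convex, and let $F:\mathbb D\to\mathbb C^n$ be continuously differentiable. We are concerned with the system

$$F(x)=0$$

under the standing assumption that

$$F'(x)=W(x)+iT(x),$$

with $W(x)$ and $T(x)$ real, symmetric and positive definite for every $x\in\mathbb D$. Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbb N(x,r)$ is the open ball with center $x$ and radius $r$.

Inexact Newton methods [1] replace the solution of each Newton equation by an approximation. When the approximation comes from a convergent splitting, local convergence is classical; see Ortega and Rheinboldt [2, Chapters 10 and 11] and Sherman [3]. That theory relates the asymptotic rate to the inner iteration matrix, for starting points in a sufficiently small neighborhood of the solution.

Explicit convergence conditions for Hermitian and skew-Hermitian splitting (HSS) as the inner solver were studied by Bai and Guo [4] and by Guo and Duff [5]. The semilocal theorem of [5] was later corrected in [6]. Wu and Chen [7] treated an outer iteration that uses each Jacobian twice. Xie, Lin and Wu [8] combined this outer iteration with the double-step scale splitting (DSS) of Zheng, Huang and Peng [9], a splitting also introduced by Salkuyeh [10] under the name TSCSP. Yu and Wu [11] have since analyzed a related method under Hölder conditions.

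Our main subject is the local convergence theorem [8, Theorem 3.1]. Its difficulty lies in the explicit radius, which the qualitative theory does not supply. The proof in [8] writes the inner iteration matrix as $M=B^{-1}C$, where $B$ and $C$ are products of three factors. It estimates the factors, then $B$, $C$, $B^{-1}$ and $M$, and then each of the two outer half-steps. It also bounds $F'(x)^{-1}$ and $F(x)$ separately. This introduces a condition number, which must be offset by taking enough inner steps.

We use instead the identity

$$M=I-2\Big(I+\tfrac12(\alpha+\alpha^{-1})\operatorname{Im}(\bar A^{-1}A)\Big)^{-1},\qquad A=F'(x),$$

where $\alpha$ is the splitting parameter. It gives the required bound on $\|M\|$ in a few lines, with enough room left to absorb the whole nonlinear error. Every half-step therefore reduces the error by a fixed factor, even with only one inner step. The complete proof consists of Lemma 2.1, Lemma 3.2 and the proof of Theorem 3.1. It uses Banach's lemma and the mean value inequality, and no result of [8].

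Some ingredients are borrowed. Writing $M$ as a rational function of $W^{-1}T$ comes from the linear theory [9, 10]. Splitting the outer error into the error of the linear iteration and a remainder is the classical device of [2, 3]. In the semilocal proof, bounding the residual by a scalar majorant follows Kantorovich, in a form close to that of Ferreira and Svaiter [12]. What we add to the local theory is the displayed form of $M$ and the estimate (3.3) that it yields.

Section 2 recalls the method and proves the identity. Sections 3 and 4 treat local and semilocal convergence. Section 5 gives the example concerning the semilocal radius, and Section 6 concludes.

## 2 The modified Newton-DSS method

Fix $\alpha>0$, and let $A=W+iT$ with $W,T$ real symmetric positive definite. The DSS iteration for $Ad=w$, started at $d_0=0$, is

$$
\begin{cases}
(\alpha W+T)d_{l+\frac12}=i(W-\alpha T)d_l+(\alpha-i)w,\\
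(\alpha T+W)d_{l+1}=i(\alpha W-T)d_{l+\frac12}+(1-i\alpha)w.
\end{cases}
$$

The vector $A^{-1}w$ is a fixed point of both equations. Hence

$$d_l=(I-M^l)A^{-1}w,\qquad M=(\alpha T+W)^{-1}(\alpha W-T)(\alpha W+T)^{-1}(\alpha T-W).$$

Below, the bar and $\operatorname{Im}$ act entrywise, so that $\|\bar X\|=\|X\|$ and $\|\operatorname{Im}X\|\le\|X\|$.

**Lemma 2.1** *Put $c=\frac12(\alpha+\alpha^{-1})$ and $K=I+c\operatorname{Im}(\bar A^{-1}A)$. Then $K$ is nonsingular and*

$$M=I-2K^{-1}.\tag{2.1}$$

*Moreover, $M^l\to0$ as $l\to\infty$, and*

$$\|w-Ad_l\|\le\|M^l\|\,\|w\|.\tag{2.2}$$

*Proof* The real matrix $S=W^{-1}T$ has positive eigenvalues, so

$$Q=(\alpha I+S)(I+\alpha S)=(1+\alpha^2)S+\alpha(I+S^2)$$

is nonsingular. Since rational functions of $S$ commute,

$$M=Q^{-1}(\alpha I-S)(\alpha S-I)=I-2\alpha Q^{-1}(I+S^2).$$

The imaginary part of $\bar A^{-1}A=(I-iS)^{-1}(I+iS)$ is $2S(I+S^2)^{-1}$. Thus $K=\alpha^{-1}(I+S^2)^{-1}Q$, which gives (2.1).

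The eigenvalues of $M$ have the form $\frac{\alpha-\mu}{\alpha+\mu}\cdot\frac{\alpha\mu-1}{\alpha\mu+1}$ with $\mu>0$, so $M^l\to0$. Finally, $AS=T+iTW^{-1}T=S^{\mathsf T}A$ implies $AM=M^{\mathsf T}A$. Hence $w-Ad_l=AM^lA^{-1}w=(M^l)^{\mathsf T}w$, which gives (2.2). □

Write $M(x)$ and $K(x)$ for these matrices when $A=F'(x)$. Given $x_0$ and positive integers $l_k,m_k$, the modified Newton-DSS method [8] takes $l_k$ and then $m_k$ DSS steps with the same Jacobian:

$$
\begin{cases}
y_k=x_k-(I-M(x_k)^{l_k})F'(x_k)^{-1}F(x_k),\\
x_{k+1}=y_k-(I-M(x_k)^{m_k})F'(x_k)^{-1}F(y_k).
\end{cases}\tag{2.3}
$$

The algorithm in [8] also requires that, for some $\eta_k,\tilde\eta_k\in[0,1)$,

$$
\begin{aligned}
\|F(x_k)+F'(x_k)(y_k-x_k)\|&\le\eta_k\|F(x_k)\|,\\
\|F(y_k)+F'(x_k)(x_{k+1}-y_k)\|&\le\tilde\eta_k\|F(y_k)\|.
\end{aligned}\tag{2.4}
$$

In the local theorem, (2.4) will be a conclusion rather than a hypothesis.

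## 3 Local convergence theorem of the modified Newton-DSS method

We use the following standard fact; see [2, Section 2.3].

**Lemma 3.1** (Banach lemma) *If $\|X^{-1}\|\le\gamma$ and $\|Y-X\|\le\delta<1/\gamma$, then $Y$ is nonsingular and*

$$\|Y^{-1}\|\le\frac{\gamma}{1-\gamma\delta},\qquad\|Y^{-1}-X^{-1}\|\le\frac{\gamma^2\delta}{1-\gamma\delta}.$$

The next hypotheses are those of [8].

**Assumption 3.1** *The ball $\mathbb N(x_*,r)$ lies in $\mathbb D$, and*

$$\max\{\|W(x_*)\|,\|T(x_*)\|\}\le\beta,\qquad\|F'(x_*)^{-1}\|\le\gamma.$$

*For all $x\in\mathbb N(x_*,r)$,*

$$\|W(x)-W(x_*)\|\le L_w\|x-x_*\|,\qquad\|T(x)-T(x_*)\|\le L_t\|x-x_*\|.$$

*With $\theta=\|M(x_*)\|$, the constant $\tau>0$ satisfies $q:=(1+\tau)\theta<1$.*

Set $L=L_w+L_t$ and $\kappa=\beta\gamma$. As in [8], whose formulas presuppose $L>0$ and $\theta>0$, let $r_1$ be the least positive solution $t$ of

$$\frac{2(\alpha+1)^2\gamma^2\big(L^2t^2+2(1+\beta\gamma)\beta Lt\big)}{2\alpha(1-\gamma Lt)-(\alpha+1)^2\gamma^2\big(L^2t^2+2(1+\beta\gamma)\beta Lt\big)}=\tau\theta.$$

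Since $(\alpha+1)^2=2\alpha(c+1)$, this equation reads

$$\frac{2P(t)}{1-P(t)}=\tau\theta,\qquad P(t)=(c+1)\big(\gamma Lt+2\kappa(1+\kappa)\big)\,\omega(t),\qquad\omega(t)=\frac{\gamma Lt}{1-\gamma Lt}.\tag{3.1}$$

On $[0,1/(\gamma L))$, the function $P$ increases from $0$ to $\infty$. Therefore $r_1<1/(\gamma L)$, and $p:=P(r_1)=\tau\theta/(2+\tau\theta)<1$.

**Lemma 3.2** *Under Assumption 3.1, let $t=\|x-x_*\|<\min\{r,r_1\}$. Then*

$$Lt\,\|F'(x)^{-1}\|\le\omega(t)\tag{3.2}$$

*and*

$$\|M(x)\|+4\omega(t)\le q.\tag{3.3}$$

*Proof* Write $A=F'(x)$, $A_*=F'(x_*)$, $E=A-A_*$ and $\omega=\omega(t)$. Since $\|E\|\le Lt$, Lemma 3.1 gives (3.2). From $\|A_*\|\le2\beta$ and

$$\bar A^{-1}A-\bar A_*^{-1}A_*=\bar A^{-1}\big(E-\bar E\,\bar A_*^{-1}A_*\big),$$

we obtain

$$\delta:=\|K(x)-K(x_*)\|\le c(1+2\kappa)\omega.$$

For a real unit vector $v$,

$$1\le\gamma^2\|A_*v\|^2=\gamma^2\big(\|W(x_*)v\|^2+\|T(x_*)v\|^2\big)\le2\kappa^2.\tag{3.4}$$

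Hence $2\le1+2\kappa\le2\kappa(1+\kappa)$, and so

$$\delta+2\omega\le(c+1)(1+2\kappa)\omega\le P(t)\le p.$$

By (2.1), $\|K(x_*)^{-1}\|=\frac12\|I-M(x_*)\|\le1$. Applying Lemma 3.1 to $K$, and using (2.1) and (3.1), we find

$$\|M(x)\|+4\omega\le\theta+\frac{2\delta}{1-\delta}+4\omega\le\theta+\frac{2(\delta+2\omega)}{1-p}\le\theta+\frac{2p}{1-p}=q.\qquad\square$$

**Theorem 3.1** *Let $F(x_*)=0$, and let Assumption 3.1 hold with $r\le r_1$. Take any $x_0\in\mathbb N(x_*,r)$ and any sequences $\{l_k\}$, $\{m_k\}$ of positive integers. Then the iterates (2.3) are well defined, remain in $\mathbb N(x_*,r)$, and satisfy (2.4) with $\eta_k=q^{l_k}$ and $\tilde\eta_k=q^{m_k}$. They converge to $x_*$, with*

$$\|x_{k+1}-x_*\|\le q^2\|x_k-x_*\|,\qquad\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\theta^{\,l_*+m_*},\tag{3.5}$$

*where $l_*=\liminf l_k$, $m_*=\liminf m_k$ and $\theta^\infty=0$.*

*Proof* Both half-steps of (2.3) have the form

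$$z_+=z-(I-M(x)^l)F'(x)^{-1}F(z),\qquad l\ge1.$$

Suppose that $\|z-x_*\|\le\|x-x_*\|=t<r$. On the segment from $x_*$ to $z$, the Jacobian differs from $F'(x)$ by at most $2Lt$ in norm. By the mean value inequality, the remainder $R=F(z)-F'(x)(z-x_*)$ satisfies $\|R\|\le2Lt\|z-x_*\|$. Now

$$z_+-x_*=M(x)^l(z-x_*)-(I-M(x)^l)F'(x)^{-1}R.$$

Lemma 3.2 gives $\|M(x)\|<1$, hence $\|I-M(x)^l\|\le2$, and then

$$\|z_+-x_*\|\le\big(\|M(x)\|^l+4\omega(t)\big)\|z-x_*\|\le q\|z-x_*\|.\tag{3.6}$$

Apply (3.6) with $x=x_k$, first to $z=x_k$ and then to $z=y_k$. By induction, all iterates lie in the ball and the first inequality of (3.5) holds. The inequalities (2.4) follow from (2.2) and (3.3).

Since $x_k\to x_*$, we have $\|M(x_k)\|\to\theta$ and $\omega(\|x_k-x_*\|)\to0$. The middle factors in (3.6) for the two half-steps therefore have upper limits at most $\theta^{l_*}$ and $\theta^{m_*}$. Multiplying the estimates and taking $k$th roots gives the second inequality of (3.5). □

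The theorem of Xie, Lin and Wu is a special case.

**Corollary 3.1** ([8, Theorem 3.1]) *Let $F(x_*)=0$ and let Assumption 3.1 hold. Suppose that $u=\min\{l_*,m_*\}$ and $r$ satisfy*

$$u>\Big\lceil-\frac{\ln(2\beta\gamma)}{\ln q}\Big\rceil,\qquad r<r_0:=\min\Big\{r_1,\frac{1-2\beta\gamma q^u}{3\gamma L}\Big\}.$$

*Then, for every $x_0\in\mathbb N(x_*,r)$, the method is well defined and converges to $x_*$, and*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le g(r_0;u)^2,\qquad g(t;u)=\frac{2\gamma(Lt+\beta q^u)}{1-\gamma Lt}.$$

*Proof* Theorem 3.1 applies because $r<r_1$. By (3.4), $g(r_0;u)\ge2\kappa q^u\ge\theta^u$. Hence $\theta^{l_*+m_*}\le\theta^{2u}\le g(r_0;u)^2$. □

*Remark 3.1* The proof in [8] uses $l_k,m_k\ge u$ at every step, although the definition of $u$ by lower limits says nothing about the first steps. Estimate (3.6) covers those steps as well, so the statement is proved here as printed. Theorem 3.1 also allows $l_k=m_k=1$ for all $k$, which the condition on $u$ always excludes.

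*Remark 3.2* The norm is not specified in [8], but its invariance under conjugation is used there. The estimates (3.5) hold for every vector norm with $\|\bar v\|=\|v\|$ and its induced matrix norm. Only the inequality $2\kappa^2\ge1$ needs a different justification. An eigenvalue $\lambda$ of $A_*$ equals $v^{\mathsf H}W(x_*)v+iv^{\mathsf H}T(x_*)v$ for an eigenvector with $v^{\mathsf H}v=1$. Since the spectral radius is at most any induced norm, $1/\gamma\le|\lambda|\le\sqrt2\,\beta$.

## 4 Semilocal convergence theorem of the modified Newton-DSS method

We now place the hypotheses at $x_0$ and do not assume that a solution exists.

**Assumption 4.1** *The ball $\mathbb N(x_0,r)$ lies in $\mathbb D$. For positive constants $\gamma,\epsilon,L$ and all $x,y\in\mathbb N(x_0,r)$,*

$$\|F'(x_0)^{-1}\|\le\gamma,\qquad\|F(x_0)\|\le\epsilon,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|.$$

*The constant $\eta\in(0,1)$ satisfies*

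$$\gamma^2\epsilon L\le\frac{(1-\eta)^2}{4(1+\eta)}.\tag{4.1}$$

The Lipschitz conditions on $W$ and $T$ in [8] imply this one, with $L=L_w+L_t$. We use the same majorant as [8]:

$$\varphi(t)=\tfrac12at^2-bt+2\gamma\epsilon,\qquad a=(1+\eta)\gamma L,\qquad b=1-\eta.$$

By (4.1), $\varphi$ has real zeros. The smaller one, $t_*$, satisfies $0<at_*\le b$. We call $\mathbb N(x_0,t_*)$ the Kantorovich ball.

By Lemma 2.1, any positive tolerances in (2.4) are reached after finitely many inner steps, as long as the iterates lie in $\mathbb D$.

**Theorem 4.1** *Let Assumption 4.1 hold with $r\ge t_*$. At each step, choose $l_k,m_k$ so that (2.4) holds with $\eta_k,\tilde\eta_k\le\eta$. Then the iterates are well defined, remain in $\mathbb N(x_0,t_*)$, and converge to a zero of $F$ in that ball.*

*Proof* List the points $x_0,y_0,x_1,y_1,\dots$ as $z_0,z_1,z_2,\dots$, and put

$$\sigma_j=\sum_{\nu<j}\|z_{\nu+1}-z_\nu\|,\qquad f_j=(1+\eta)\gamma\|F(z_j)\|.$$

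We show by induction that

$$\sigma_j<t_*,\qquad f_j+b\gamma\epsilon\le\varphi(\sigma_j).\tag{4.2}$$

For $j=0$ this follows from $\|F(x_0)\|\le\epsilon$. Assume (4.2) up to $j$, and write $\sigma=\sigma_j$, $d=z_{j+1}-z_j$ and $\delta=\|d\|$. The step $d$ uses the Jacobian at $x=z_\nu$, where $\nu$ is $j$ or $j-1$. With $t=\sigma_\nu$, we have $\|x-x_0\|\le t$ and $\|z_j-x\|=\sigma-t$.

Since $\gamma Lt\le at<1$, Lemma 3.1 and (2.4) give

$$(1-at)\delta\le\gamma\|F'(x)d\|\le f_j.\tag{4.3}$$

By the convexity of $\varphi$ and $\varphi(t_*)=0$,

$$(b-a\sigma)\delta\le f_j<\varphi(\sigma)\le(b-a\sigma)(t_*-\sigma).$$

As $b-a\sigma>0$, it follows that $\sigma_{j+1}=\sigma+\delta<t_*$. The segment from $z_j$ to $z_{j+1}$ thus lies in the ball, and integration along it gives

$$\|F(z_{j+1})-F(z_j)-F'(x)d\|\le L(\sigma-t)\delta+\tfrac12L\delta^2.$$

Inequality (4.3) also gives $bf_j\ge(b-at)\delta$. Using (2.4) and $\eta=1-b$, we obtain

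$$
\begin{aligned}
f_{j+1}&\le f_j-bf_j+a(\sigma-t)\delta+\tfrac12a\delta^2\\
&\le f_j-(b-a\sigma)\delta+\tfrac12a\delta^2=f_j+\varphi(\sigma_{j+1})-\varphi(\sigma_j).
\end{aligned}
$$

This proves (4.2) for $j+1$.

The lengths $\sigma_j$ increase to a limit $\sigma_\infty\le t_*$. Since $\varphi(\sigma_\infty)\ge b\gamma\epsilon>0$, in fact $\sigma_\infty<t_*$. Hence $z_j$ converges to some $x_*\in\mathbb N(x_0,t_*)$. Passing to the limit in (2.4) gives $\|F(x_*)\|\le\eta\|F(x_*)\|$, so $F(x_*)=0$. □

*Remark 4.1* In [8, Theorem 4.1], $\eta$ is the largest tolerance in (2.4), and the radius is $r=\min\{r_1,t_*\}$, with $\beta,\theta,q,r_1$ formed at $x_0$. It is also assumed that $u>\lceil\ln\eta/\ln q\rceil$. Theorem 4.1 contains that statement when $t_*\le r_1$, and more generally whenever the Lipschitz condition holds on $\mathbb N(x_0,t_*)\subset\mathbb D$. If $r_1<t_*$ and the hypotheses are imposed only on the smaller ball, the statement is false, as Section 5 shows.

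*Remark 4.2* Lemma 3.2 does not use $F(x_*)=0$, so it can be centered at $x_0$. In the setting of Remark 4.1 with $t_*\le r_1$, it shows together with (2.2) that (2.4) holds with tolerance $\eta$ whenever $q^{l_k},q^{m_k}\le\eta$. The numbers of inner steps can then be fixed in advance.

## 5 An example

Numerical experiments with the method are reported in [8]. The following example explains the condition $r\ge t_*$ in Theorem 4.1.

*Example 1* Let $n=1$, $\mathbb D=\{x:|x|<\frac12\}$, $F(x)=(1+i)(x-1)$, $x_0=0$ and $\alpha=2$. Then $W=T=1$ and $M=\theta=\frac19$. Take

$$\beta=\gamma=1,\quad\epsilon=2,\quad L_w=L_t=\tfrac1{200},\quad\eta=\tau=\tfrac12,\quad l_k=m_k=2.$$

Condition (4.1) reads $\frac1{50}\le\frac1{24}$. Also $q=\frac16$, so $u=2>\lceil\ln\eta/\ln q\rceil=1$. In (3.1) we have $p=\frac1{37}$ and $P(t)\ge\frac9{100}t$, whence $r_1\le\frac{100}{333}<\frac12$. Finally, $t_*\ge2\gamma\epsilon/b=8$, provided $\varphi$ has a zero; since $\varphi(t)=\frac3{400}t^2-\frac12t+4$ has discriminant $\frac14-\frac3{25}>0$, it does.

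All hypotheses of [8, Theorem 4.1] therefore hold on $\mathbb N(x_0,\min\{r_1,t_*\})\subset\mathbb D$. Yet $F$ has no zero in $\mathbb D$, and already $y_0=\frac{80}{81}$ lies outside $\mathbb D$.

## 6 Conclusion

The local convergence theorem for the modified Newton-DSS method follows from the identity (2.1), the perturbation bound (3.3) and the half-step estimate (3.6). Under Assumption 3.1, the method converges on every ball of radius $r\le r_1$ about the solution, for arbitrary positive numbers of inner steps, and with a rate bound at least as good as that of [8]. Semilocal convergence follows from the residual conditions by one induction on path length, provided that Assumption 4.1 holds on the Kantorovich ball.
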